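# Limits of Learned Representations of Persistence Barcodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The input layer of Hofer, Kwitt and Niethammer (2019) sums $N$ learnable structure elements over a barcode and is stable in the 1-Wasserstein distance. We ask what fraction of this distance a stable network can retain when all its parameters are adapted to the two barcodes it has to distinguish. We consider barcodes in a fixed compact window away from the diagonal, at distance at least $\varepsilon$ per bar, and allow any nonlinear head whose Lipschitz constant is bounded.

Up to factors logarithmic in $1/\varepsilon$, the worst-case fraction is $\min\{1,N\varepsilon^2\}$ for exponential and rational elements, and $\min\{1,\varepsilon\sqrt N,N\varepsilon^{3/2}\}$ for the rational hat with the Euclidean norm. Up to the same factors, no family definable in an o-minimal structure does better than this hat. An oscillating element achieves $\min\{1,\varepsilon\sqrt N\}$, which is optimal in the same sense among all families with polynomial covering numbers. Linear heads attain all these rates.

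**Keywords:** persistence barcodes, structure elements, Wasserstein stability, lower bounds, geometric discrepancy

## 1. Introduction

Persistent homology describes data by barcodes, which are finite multisets of points in a half-plane. To feed a barcode to a neural network, Hofer et al. (2017, 2019) sum $N$ parametrized functions, called *structure elements*, over its points. The parameters are trained together with the rest of the network, which we call the *head*. The 2019 paper proves that this layer is Lipschitz in the 1-Wasserstein distance $\mathrm w_1$ and develops three families of elements: exponential, rational and rational hat. It prefers the last for numerical reasons, and it leaves open how many elements to use and whether their functional form can be improved.

Stability alone cannot answer either question, since a constant network is stable. We therefore fix the stability constant of the whole network to be one and ask how far apart it can place two barcodes. The gap is at most their Wasserstein distance, and we call the attainable fraction the *margin*. The elements and the head may both be chosen after seeing the barcodes, so our limitations apply to every training method.

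**Contributions.** Consider barcodes in a fixed compact window away from the diagonal, at distance at least $\varepsilon$ per bar. For heads with bounded Lipschitz constant, we determine the worst-case margin up to powers of $\log(1/\varepsilon)$.

| Structure element | Margin at width $N$ | The upper bound holds for |
|---|---|---|
| exponential, rational | $\min\{1,\ N\varepsilon^2\}$ | these two families |
| Euclidean rational hat | $\min\{1,\ \varepsilon\sqrt N,\ N\varepsilon^{3/2}\}$ | every o-minimal family |
| chirp (Definition 1) | $\min\{1,\ \varepsilon\sqrt N\}$ | every family of polynomial entropy |

The o-minimal families include every fixed formula built from arithmetic, absolute values, real powers, exponentials, logarithms and case distinctions. They also include every fixed architecture with ReLU or $\tanh$ units. Up to logarithms, none of them improves on the hat at any width, and for $N\le1/\varepsilon$ the hat beats its two predecessors by a factor $\varepsilon^{-1/2}$. In that range an oscillating element gains a further factor $(N\varepsilon)^{-1/2}$. For $N\ge 1/\varepsilon$, the hat is already optimal among all families of polynomial entropy.

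**Organization.** Sections 2 and 3 give background and earlier work. Section 4 constructs barcodes on which all stable networks have small margin. Section 5 builds networks that match these bounds, and Section 6 discusses the consequences. The lemmas are proved in the appendix.

## 2. Background

**Barcodes.** Let $\Omega=\{(b,d)\in\mathbb R^2:d>b\}$ and let $\Delta$ be its boundary. A barcode $\mathcal D$ is a finite multiset in $\Omega$, and $|\mathcal D|$ counts its points, or *bars*, with multiplicity. The distance $\mathrm w_1(\mathcal D,\mathcal E)$ is the least total Euclidean length of a matching that pairs each bar with a bar of the other barcode or with a point of $\Delta$.

For $g:\Omega\cup\Delta\to\mathbb R$ vanishing on $\Delta$, put $g(\mathcal D)=\sum_{x\in\mathcal D}g(x)$. Kantorovich–Rubinstein duality (see Bubenik and Elchesen, 2022) states that

$$\mathrm w_1(\mathcal D,\mathcal E)=\max\{u(\mathcal D)-u(\mathcal E):\operatorname{Lip}(u)\le1,\ u|_\Delta=0\}.\tag{1}$$

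The inequality "$\ge$" is Theorem 12 of Hofer et al. (2019).

**Conventions.** We fix a compact *window* $W\subset\Omega$ with nonempty interior, and a number $\nu>0$. Positive constants $c,C,\varepsilon_0$ may depend on $W$, $\nu$, the family of elements, and the exponent $\delta$ of Theorem 6, but on nothing else. We write $\lambda=\log(1/\varepsilon)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$, and always take $\varepsilon_0\le e^{-2}$.

**Structure elements.** Hofer et al. (2019) use the stretched birth–lifetime coordinates

$$T(b,d)=\begin{cases}(b,\ d-b),&d-b\ge\nu,\\ \big(b,\ 2\nu-\nu^2/(d-b)\big),&0<d-b<\nu.\end{cases}$$

This is a semialgebraic $C^1$ diffeomorphism $\Omega\to\mathbb R^2$ with $\|DT(x)\|\le C\langle Tx\rangle^2$. For a locally Lipschitz function $t$ of $y=(y_0,y_1)$, set $\|t\|_*=\operatorname{ess\,sup}_y\langle y\rangle^2|\nabla t(y)|$. If $t$ tends to zero at infinity, then $t\circ T$ extends continuously by zero to $\Delta$, and the chain rule gives

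$$\operatorname{Lip}(t\circ T)\le C\|t\|_*.\tag{2}$$

Since $T(x+(a,a))=Tx+(a,0)$, every $t$ also satisfies

$$|\partial_0t|\le\sqrt2\,\operatorname{Lip}(t\circ T).\tag{3}$$

**Definition 1 (Families)** *A family of structure elements is a collection $s=(s_\theta)$ of continuous functions on $\Omega\cup\Delta$ that vanish on $\Delta$. Its normalized elements are*

$$G_s=\{a s_\theta: a\in\mathbb R,\ \operatorname{Lip}(as_\theta)\le1\}.$$

*We study four families of the form $s_\theta=t_\theta\circ T$. With $z=y-\mu$ and $\mu\in\mathbb R^2$, their profiles are*

$$\begin{aligned}
t^{\rm exp}(y)&=e^{-\sigma_0^2z_0^2-\sigma_1^2z_1^2},&&\sigma_0\ge0,\ \sigma_1>0,\\
t^{\rm rat}(y)&=(1+\sigma_0|z_0|+\sigma_1|z_1|)^{-\alpha},&&\sigma_0\ge0,\ \sigma_1>0,\ \alpha\ge1,\\
t^{\rm hat}(y)&=\frac1{1+|z|}-\frac1{1+\big||z|-r\big|},&&r>0,\\
t^{\rm chirp}(y)&=e^{-|z|^2}\cos(\kappa|z|^2+\vartheta),&&\kappa\ge1,\ \vartheta\in\mathbb R.
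\end{aligned}$$

The first three are those of Hofer et al. (2019), with the Euclidean norm in the hat. The chirp also meets their requirements: it vanishes on $\Delta$, is Lipschitz by (2), and is smooth in its parameters.

**Definition 2 (Tameness, entropy)** *A family is* tame *if it has finitely many real parameters and $(\theta,x)\mapsto s_\theta(x)$ is definable in an o-minimal expansion of the real field. It has* polynomial entropy *if, for all $0<\eta\le1/2$, the set $G_s$ contains an $\eta$-net of size at most $\eta^{-C}$ for the supremum norm on $W$.*

The first three families are tame by Wilkie (1996). We use two facts about definable families (van den Dries and Miller, 1996; Laskowski, 1992).

- **(O1)** For a definable family of functions on an interval and any $m$, there is a $k$ with the following property. After removing at most $k$ points, each member is $C^m$, and its first $m$ derivatives are monotone on each remaining interval.
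- **(O2)** A definable family of sets has finite VC dimension.

**Lemma 3** *Every tame family has polynomial entropy, and so does the chirp family.*

**Proof** See Appendix A.1.

## 3. Related work

**Inverse stability.** Carrière and Bauer (2019) obstruct bi-Lipschitz vectorizations of barcodes. Amir et al. (2023) do so for sum pooling of multisets, and Davidson and Dym (2025) study inverse Hölder bounds in expectation over random parameters.

The closest result is that of Pegoraro (2026), who characterizes the inverse bounds attainable by a fixed Lipschitz mean embedding of measures into Hilbert space. In the plane, the attainable Hölder exponents for the 1-Wasserstein distance are exactly those below $1/2$, and the ReLU kernel gives $2/5$. The same numbers appear in our single-element Corollary 12. Our question differs in that the features are learned, their number is limited, and the head is nonlinear. We know of no earlier determination of the dependence on width, or of a barrier covering all tame families.

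**Discrepancy and approximation.** The advantage of a circular crease reflects the large discrepancy of discs (Beck, 1987; Montgomery, 1994). From that theory we borrow two ideas: averaging a squared Fourier transform over radii, and assigning random signs to cells of which a curve meets only few (see Matoušek, 1999). Our networks come from Maurey's sampling method (see Barron, 1993). The coefficient mass $\varepsilon^{-3/2}$ also occurs when Lipschitz functions in the plane are approximated by ReLU units (Bach, 2017). Here the sampling must also control the Lipschitz constant of the result.

**Laws of robustness.** Bubeck et al. (2021), Bubeck and Sellke (2021) and Shmalo (2026) relate network size to the Lipschitz constant needed to fit random labels on high-dimensional data. Our term $\varepsilon\sqrt N$ has the same form as their square-root law. Like Bubeck and Sellke, we combine concentration with a net of parameters. The additional term $N\varepsilon^{3/2}$ comes from planar geometry.

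## 4. Limits of stable networks

We first define the margin and state the bound. We then construct the barcodes that witness it.

### 4.1. Margins

**Definition 4 (Stable network)** *A network over $s$ of width $N$ and gain $L\ge1$ is a map*

$$F(\mathcal D)=H\big(g_1(\mathcal D),\dots,g_N(\mathcal D)\big),\qquad g_i\in G_s,$$

*where the head $H:\mathbb R^N\to\mathbb R$ satisfies $|H(z)-H(z')|\le L|z-z'|_1$. It is* stable *if $|F(\mathcal D)-F(\mathcal E)|\le\mathrm w_1(\mathcal D,\mathcal E)$ for all barcodes.*

Only the composite has to be stable. The head may have any size and depth, and it may exploit cancellation between elements.

**Definition 5 (Margin)** *Barcodes $\mathcal D,\mathcal E$ in $W$ are* $\varepsilon$-separated *if $\mathrm w_1(\mathcal D,\mathcal E)\ge\varepsilon(|\mathcal D|+|\mathcal E|)>0$. Set*

$$\Gamma_s(N,L,\varepsilon)=\inf_{\mathcal D,\mathcal E}\ \sup_F\ \frac{|F(\mathcal D)-F(\mathcal E)|}{\mathrm w_1(\mathcal D,\mathcal E)},$$

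*where the infimum is over $\varepsilon$-separated pairs and the supremum is over stable networks of width $N$ and gain $L$.*

The three rates in the introduction are the cases $\beta=2,1,0$ of

$$\Phi_\beta(N,\varepsilon)=\min\{1,\ \varepsilon\sqrt N,\ N\varepsilon^{1+\beta/2}\}.$$

**Theorem 6 (Upper bound on the margin)** *Assume one of the following:*

- *$\beta=0$ and $s$ has polynomial entropy;*
- *$\beta=1$ and $s$ is tame;*
- *$\beta=2$ and $s$ is the exponential or the rational family.*

*Fix $\delta\in(0,1]$. For all $N,L\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\Gamma_s(N,L,\varepsilon)\le C\,L^\delta\sqrt\lambda\ \Phi_\beta(N,\varepsilon).$$

Since $\delta$ is arbitrary, even a gain polynomial in $1/\varepsilon$ does not change the exponents.

**Motivation.** Divide the window into about $\varepsilon^{-2}$ cells, each carrying an oscillating pattern with a random sign. An element responds to a pattern only where it is far from a polynomial. This happens near a point, along a curve, or everywhere, that is, near a set of codimension $\beta$. So $N$ elements respond in about $S=\min\{\varepsilon^{-2},N\varepsilon^{\beta-2}\}$ cells. Their $O(N)$ parameters should then buy a correlation of about $\sqrt{SN}$ with the signs, which suggests the margin $\varepsilon^2\sqrt{SN}$.

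### 4.2. Construction of the barcodes

Fix an integer $m$ with $(m-1)\delta>1$ and a closed axis-parallel square $R\subset T(W)$. The map $T^{-1}$ is bi-Lipschitz on $R$. Put $h=C_0\varepsilon$, with $C_0$ chosen below. In $R\cap h\mathbb Z^2$, take a square array of $\asymp h^{-2}$ disjoint blocks

$$Q=\{y_Q+h(i,j):0\le i,j\le m\}.$$

Let $\mathcal P_Q^{\pm1}$ consist of the points $T^{-1}(y_Q+h(i,j))$ with $(-1)^{i+j}=\pm1$, each with multiplicity $\binom mi\binom mj$. Both barcodes have $4^m/2$ bars. For a sign vector $\omega=(\omega_Q)$, let

$$\mathcal D_\omega=\biguplus_Q\mathcal P_Q^{\omega_Q}.$$

Every bar of $\mathcal D_\omega$ is at distance at least $ch$ from $\mathcal D_{-\omega}$ and from $\Delta$. Taking $C_0=2/c$ therefore makes this pair $\varepsilon$-separated. Changing one sign moves a bounded number of bars by $O(h)$. Hence, with $\operatorname{Ham}$ the Hamming distance,

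$$|\mathcal D_\omega|\asymp h^{-2},\qquad \mathrm w_1(\mathcal D_\omega,\mathcal D_{-\omega})\asymp h^{-1},\qquad \mathrm w_1(\mathcal D_\omega,\mathcal D_{\omega'})\le Ch\operatorname{Ham}(\omega,\omega').\tag{4}$$

Define the response of $g\in G_s$ to a block by

$$[g]_Q=\frac{g(\mathcal P_Q^{+1})-g(\mathcal P_Q^{-1})}{h}.$$

Thus $h[g]_Q$ is the finite difference of $g\circ T^{-1}$ of order $m$ in each coordinate. We have $|[g]_Q|\le C$, and

$$g(\mathcal D_\omega)=\text{const}+\frac h2\sum_Q\omega_Q[g]_Q,\tag{5}$$

where the constant does not depend on $\omega$.

**Lemma 7 (Few blocks respond)** *In each case of Theorem 6, every $g\in G_s$ satisfies*

$$\sum_Q|[g]_Q|^\delta\le Ch^{\beta-2}.$$

**Proof** See Appendix A.2.

### 4.3. Analysis for arbitrary heads

There are too many heads for a union bound. Instead, we find one $\omega$ such that, for every layer, $\mathcal D_\omega$ can be joined to $\mathcal D_{-\omega}$ in three steps. Each step is either short in $\mathrm w_1$ or nearly invisible to the layer.

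**Proof of Theorem 6** Since $\Gamma_s\le1$, we may assume $N\le\varepsilon^{-2}$. Put

$$\Lambda=N\log(L/\varepsilon),\qquad S=\min\{h^{-2},\ NL^\delta h^{\beta-2}\}\ge1.$$

In all three cases $s$ has polynomial entropy, by assumption or by Lemma 3. So there is an $h^3/(NL)$-net $G'\subset G_s$ with $|G'|^N\le e^{C\Lambda}$.

*Step 1: one layer from the net.* Fix $(g_1',\dots,g_N')\in(G')^N$ and define

$$v_Q=L\big([g_1']_Q,\dots,[g_N']_Q\big),\qquad J=\{Q:|v_Q|_1>1\}.$$

By Lemma 7 and subadditivity of $x\mapsto x^\delta$,

$$|J|+\sum_{Q\notin J}|v_Q|_1^2\le\sum_Q\min\{1,|v_Q|_1^\delta\}\le CS.\tag{6}$$

Let $\omega$ be uniformly random, and set

$$X(\omega)=\sum_{Q\in J}\omega_Qv_Q,\qquad Y(\omega)=\sum_{Q\notin J}\omega_Qv_Q.$$

The norm $|Y|_1$ is the maximum of $e\cdot Y$ over $e\in\{\pm1\}^N$. Hoeffding's inequality and (6) give, for $K>0$,

$$\mathbb P\big(|Y|_1>K\sqrt{S\Lambda}\big)\le2^Ne^{-cK^2\Lambda}.$$

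Next, tile $\mathbb R^N$ by half-open cubes of side $1/N$. The coordinates of $X$ are bounded by $CLh^{-2}$, so its range meets at most $e^{C\Lambda}$ cubes. Their preimages partition $\{\pm1\}^J$ into *classes*. Within a class, $X$ varies by at most $1$ in the $\ell_1$ norm.

Call $\omega$ *good* for this layer if $|Y(\omega)|_1\le K\sqrt{S\Lambda}$ and the classes of both $\omega|_J$ and $-\omega|_J$ have probability at least $e^{-K\Lambda}$. The probability that $\omega$ is not good is at most

$$2^Ne^{-cK^2\Lambda}+2e^{(C-K)\Lambda}.$$

For a large constant $K$, a union bound yields an $\omega$ that is good for every layer in $(G')^N$. Fix this $\omega$.

*Step 2: an arbitrary network.* Let $F$ be stable, of width $N$ and gain $L$. Replace its elements by nearest members of $G'$ and keep its head. The resulting network $F'$ need not be stable, but

$$|F(\mathcal D_{\omega'})-F'(\mathcal D_{\omega'})|\le LN\cdot\frac{h^3}{NL}\cdot|\mathcal D_{\omega'}|\le Ch\quad\text{for all }\omega'.\tag{7}$$

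From now on, $J$, $X$, $Y$ and the classes refer to the layer of $F'$.

By the bounded differences inequality (McDiarmid, 1989), two subsets of $\{\pm1\}^J$ of probability at least $p$ are at Hamming distance at most $\sqrt{2|J|\log(1/p)}$. Hence there are sign vectors $\omega',\omega''$, both equal to $\omega$ outside $J$, such that

- $\omega'|_J$ lies in the class of $\omega|_J$,
- $\omega''|_J$ lies in the class of $-\omega|_J$, and
- $\operatorname{Ham}(\omega',\omega'')\le C\sqrt{S\Lambda}$.

We obtain

$$\begin{aligned}
|F'(\mathcal D_\omega)-F'(\mathcal D_{\omega'})|&\le h/2&&\text{(by (5) and the gain)},\\
|F(\mathcal D_{\omega'})-F(\mathcal D_{\omega''})|&\le Ch\sqrt{S\Lambda}&&\text{(by (4) and stability)},\\
|F'(\mathcal D_{\omega''})-F'(\mathcal D_{-\omega})|&\le h/2+h|Y(\omega)|_1&&\text{(by (5) and the gain)}.
\end{aligned}$$

Together with (7), these give $|F(\mathcal D_\omega)-F(\mathcal D_{-\omega})|\le Ch\sqrt{S\Lambda}$. Dividing by $\mathrm w_1(\mathcal D_\omega,\mathcal D_{-\omega})\asymp h^{-1}$,

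$$\Gamma_s(N,L,\varepsilon)\le C\sqrt{\log(L/\varepsilon)}\ \min\{h\sqrt N,\ L^{\delta/2}Nh^{1+\beta/2}\}.$$

The theorem follows from $h\asymp\varepsilon$ and $\log(L/\varepsilon)\le CL^\delta\lambda$. ■

**Remark 8 (Fixed elements)** *If $N\le c\varepsilon^{-2}$ elements are fixed before the barcodes are chosen, the margin is zero at every fixed gain. Indeed, take $N+1$ points of $W$ at distance at least $2\varepsilon$ from each other and from $\Delta$. Their feature vectors satisfy a linear relation. Scale its coefficients by a large number, round them to integers, and take positive and negative parts. This gives $\varepsilon$-separated pairs with $\mathrm w_1\to\infty$ whose feature vectors stay a bounded distance apart.*

## 5. Structure elements that attain the bounds

In this section, $\beta=2$ for the exponential and rational families, $\beta=1$ for the hat, and $\beta=0$ for the chirp.

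### 5.1. Atoms

For a scale $h>0$ and $r\in[1,2]$, we form an *atom* $\psi_{h,r}$ from at most three profiles. With $q(v)=1/(1+|v|)$, the atoms are

$$\begin{aligned}
\text{exponential:}&\quad h\,e^{-|y|^2/h^2},\\
\text{rational:}&\quad h\,(1+|y|_1/h)^{-8},\\
\text{hat:}&\quad q(|y|-r-h)-2q(|y|-r)+q(|y|-r+h),\\
\text{chirp:}&\quad h\,e^{-|y|^2}\cos(|y|^2/h+2\pi r).
\end{aligned}$$

The third combines the hats of radii $r+h$, $r$, $r-h$ with coefficients $-1,2,-1$. Up to a small remainder, it is a circular ridge of width $2h$. All atoms are real and even, and so are their Fourier transforms $\widehat\psi(\xi)=\int\psi(y)e^{-i\xi\cdot y}dy$.

**Lemma 9 (Atoms)** *There is a power of two $h_0\le1/4$ such that the following hold for $h\le h_0$ and $r\in[1,2]$.*

*(A1) $\psi_{h,r}$ is a sum of at most three multiples of profiles, each tending to zero at infinity and having gradient at most $C\langle y\rangle^{-3}$.*

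*(A2) $\int\langle y\rangle^4|\nabla\psi_{h,r}(y)|^2dy\le Ch^\beta$.*

*(A3) On the annulus $A_h=\{1/4\le h|\xi|\le1\}$, all derivatives of $\widehat\psi_{h,r}$ of orders $0$ to $5$ are bounded by $Ch^{2+\beta/2}$, and*

$$M_h(\xi):=\int_1^2\widehat\psi_{h,r}(\xi)^2\,dr\ge ch^{4+\beta}.$$

**Proof** See Appendix A.3.

These estimates let us approximate the maximizer in (1) by a superposition of translated atoms.

**Lemma 10 (Superposition)** *Let $u$ be 1-Lipschitz and vanish on $\Delta$, and let $\varepsilon\le\varepsilon_0$. There are a set $\mathcal H$ of powers of two in $[c\varepsilon,h_0]$ and real functions $a_{h,r}$ such that*

$$U(y)=\sum_{h\in\mathcal H}\int_1^2\!\!\int_{\mathbb R^2}a_{h,r}(\mu)\,\psi_{h,r}(y-\mu)\,d\mu\,dr$$

*is smooth and*

$$\sup_W|U\circ T-u|\le\varepsilon/2,\qquad\|U\|_*\le C,\qquad\|\langle\cdot\rangle^5a_{h,r}\|_{L^2}\le Ch^{-1-\beta/2}.$$

**Proof** See Appendix A.4.

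### 5.2. From superpositions to finite layers

We use the following maximal inequality (Giné and Guillou, 2001, Proposition 2.1). Consider a countable class of measurable functions $\zeta$, bounded by $b$ and with variances at most $\varsigma^2$, where $0<\varsigma\le b$. Suppose that, for every probability measure and every $\eta\in(0,1)$, the class is covered by $(A/\eta)^d$ balls of $L^2$ radius $\eta b$, where $A\ge5$ and $d\ge1$. Then averages $\bar\zeta$ over $n$ independent samples satisfy

$$\mathbb E\sup_\zeta|\bar\zeta-\mathbb E\zeta|\le C\left(\varsigma\sqrt{\frac{d\log(Ab/\varsigma)}n}+\frac{db\log(Ab/\varsigma)}n\right).\tag{8}$$

**Theorem 11 (Lower bound on the margin)** *For each of the four families, all $N\ge1$ and all $0<\varepsilon\le\varepsilon_0$,*

$$\Gamma_s(N,1,\varepsilon)\ \ge\ c\,\Phi_\beta\big(\max\{1,N/\lambda\},\varepsilon\big)\ \ge\ \frac c\lambda\,\Phi_\beta(N,\varepsilon).$$

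*The head $H(z)=z_1+\dots+z_N$ suffices.*

**Proof** Let $\mathcal D,\mathcal E$ be $\varepsilon$-separated and put $w=\mathrm w_1(\mathcal D,\mathcal E)$. Apply Lemma 10 to a maximizer $u$ in (1). Then

$$(U\circ T)(\mathcal D)-(U\circ T)(\mathcal E)\ge w-\frac\varepsilon2(|\mathcal D|+|\mathcal E|)\ge\frac w2.\tag{9}$$

*Step 1: a random atom.* Write

$$B_h=h^{-1-\beta/2},\qquad B=\varepsilon^{-1-\beta/2},\qquad\tilde a_h(r,\mu)=\langle\mu\rangle^3|a_{h,r}(\mu)|.$$

Since $\langle\cdot\rangle^{-2}\in L^2(\mathbb R^2)$, both the $L^1$ norm and the $L^2$ norm of $\tilde a_h$ are at most $CB_h$. Therefore the function

$$\frac{\tilde a_h}{B}+\frac\varepsilon h\cdot\frac{\tilde a_h^2}{B_h^2}\tag{10}$$

has mass at most $C$ on $\mathcal H\times[1,2]\times\mathbb R^2$. Its mass is positive by (9). Normalize it to a probability density $p$, draw $(h,r,\mu)$ from $p$, and set

$$Z(y)=\frac{a_{h,r}(\mu)}{p(h,r,\mu)}\,\psi_{h,r}(y-\mu).$$

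Then $\mathbb EZ=U$.

The first term of (10) gives $|a_{h,r}(\mu)|/p\le CB\langle\mu\rangle^{-3}$. By (A1) and the inequality $\langle y\rangle\le\sqrt2\langle\mu\rangle\langle y-\mu\rangle$,

$$|\nabla Z(y)|\le CB\langle y\rangle^{-3},\tag{11}$$

and the same bound holds for each of the at most three summands of $Z$.

The second term of (10) gives $\tilde a_h^2/p\le ChB_h^2/\varepsilon$. With (A2), this yields for every $y$

$$\mathbb E\,\langle y\rangle^4|\nabla Z(y)|^2\le C\sum_{h\in\mathcal H}\frac h\varepsilon B_h^2h^\beta=\frac C\varepsilon\sum_{h\in\mathcal H}\frac1h\le\frac C{\varepsilon^2}.\tag{12}$$

*Step 2: width one.* By (9), some realization of $Z\circ T$ has a gap of at least $w/2$ between $\mathcal D$ and $\mathcal E$. One of its summands then has a gap of at least $w/6$. Its Lipschitz constant is at most $CB$, by (2) and (11). Normalizing it gives a single element with margin at least $c/B=c\,\Phi_\beta(1,\varepsilon)$.

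*Step 3: the Lipschitz constant of an average.* Let $\bar Z$ be the average of $n$ independent copies of $Z$. We apply (8) to

$$\zeta_{y,i}=\langle y\rangle^2\partial_iZ(y),\qquad y\in\mathbb Q^2,\ i\in\{0,1\},$$

with value zero where the derivative does not exist. For fixed $y$ it exists almost surely, so dominated convergence gives $\mathbb E\zeta_{y,i}=\langle y\rangle^2\partial_iU(y)$. By (11) and (12), we may take $b=CB$ and $\varsigma=C/\varepsilon$.

It remains to check the covering condition. For the three tame families, $\zeta_{y,i}$ is a fixed definable function of $y$, of $(h,r,\mu)$, and of the scalar coefficient of the atom. By (O2), the subgraphs indexed by $(y,i)$ have VC dimension bounded independently of $u$ and $\varepsilon$. This gives the covering condition with constant $A$ and $d$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

For the chirp, the second derivatives of $\psi_{h,r}$ are at most $Ch^{-1}\langle y\rangle^{-3}$. So $\zeta_{y,i}$ is $CB/\varepsilon$-Lipschitz in $y$, and it is bounded by $CB/\langle y\rangle$. A grid of mesh $c\varepsilon\eta$ in the disc of radius $C/\eta$, together with the zero function, gives the covering condition with $A=C/\varepsilon$ and $d=4$.

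In all cases $\log(Ab/\varsigma)\le C\lambda$. The $n$ sampled functions are $C^1$ outside a closed null set, so rational points suffice to bound $\|\bar Z\|_*$. Using $\|U\|_*\le C$, we get

$$\mathbb E\|\bar Z\|_*\le C\left(1+\frac1\varepsilon\sqrt{\frac\lambda n}+\frac{B\lambda}n\right).\tag{13}$$

*Step 4: normalization.* Let $N\ge3$ and $n=\lfloor N/3\rfloor$. The function $f=\bar Z\circ T$ is a sum of at most $N$ multiples of elements. By (2) and (11), both $f$ and each summand have Lipschitz constant at most

$$K=C\big(\|\bar Z\|_*+B/n\big).$$

Hence $f/K$ defines a stable network with the summation head, padded with zero elements if necessary.

Let $\Gamma^*$ be the supremum of the margins of such networks on our pair. Every realization satisfies $f(\mathcal D)-f(\mathcal E)\le\Gamma^*wK$. Taking expectations and using (9) gives $\Gamma^*\ge1/(2\,\mathbb EK)$. By (13),

$$\Gamma^*\ge c\min\Big\{1,\ \varepsilon\sqrt{N/\lambda},\ \frac N{\lambda B}\Big\}=c\,\Phi_\beta(N/\lambda,\varepsilon).$$

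This proves the claim when $N>\lambda$, and Step 2 proves it when $N\le\lambda$. ■

### 5.3. A converse to stability

At width one, the two theorems determine the best Hölder converse to the stability theorem of Hofer et al. (2019).

**Corollary 12** *Let $d_s(\mathcal D,\mathcal E)=\sup_{g\in G_s}|g(\mathcal D)-g(\mathcal E)|$. For each of the four families and all barcodes in $W$ with $n=|\mathcal D|+|\mathcal E|>0$,*

$$\frac{\mathrm w_1(\mathcal D,\mathcal E)}n\le C\left(\frac{d_s(\mathcal D,\mathcal E)}n\right)^{2/(4+\beta)}.$$

*The exponent $1/3$ is optimal for the exponential and rational families. No tame family exceeds the exponent $2/5$ of the hat, and no family of polynomial entropy exceeds the exponent $1/2$ of the chirp.*

**Proof** We may assume $\mathrm w_1>0$. Since $\mathrm w_1/n\le C$, the number $\varepsilon=\min\{\varepsilon_0,\mathrm w_1/n\}$ is comparable to $\mathrm w_1/n$. Theorem 11 with $N=1$ gives $d_s/n\ge c(\mathrm w_1/n)^{2+\beta/2}$.

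Conversely, the pairs constructed for Theorem 6 with $N=L=1$ have $\mathrm w_1/n\asymp\varepsilon$ and $d_s/n\le C\sqrt\lambda\,\varepsilon^{2+\beta/2}$. ■

## 6. Discussion

The comparisons below are in the setting of Definition 5, at bounded gain and up to logarithms.

**Number of elements.** Retaining a constant fraction of the Wasserstein distance takes $\varepsilon^{-2}$ elements for every family of polynomial entropy, and each of the four families achieves this. Their shapes matter at smaller widths. For example, a margin of order $\varepsilon$ takes $\varepsilon^{-1}$ exponential or rational elements, $\varepsilon^{-1/2}$ hats, or one chirp. By Remark 8, fixed layers of these widths have margin zero.

**Functional form.** The crease of the rational hat was introduced as part of a design for balanced parameter gradients. It also makes the hat optimal among tame families. To improve the worst-case margin by a power of $\varepsilon$, one has to leave that class. A deeper head does not help.

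**Open problems.** A factor of at most $\lambda^{3/2}$ separates our two bounds. Our constants depend on the window, and we do not determine the rates for bars whose lifetimes shrink with $\varepsilon$. Finally, Theorem 11 shows that good parameters exist, but not that gradient descent finds them. For the chirp in particular, the larger margin may come with a harder optimization problem.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

Members of $G_s$ are 1-Lipschitz and vanish on $\Delta$, so they are bounded by $C$ on $W$. Take the product of an $\eta$-net of $W$ with an $\eta$-grid in $[-C,C]$. It has $O(\eta^{-3})$ points. If $s$ is tame, then (O2) and the Sauer–Shelah lemma show that the subgraphs of the functions $as_\theta$ have only polynomially many traces on this set. Two members of $G_s$ with the same trace differ by at most $3\eta$ on $W$. One representative of each trace therefore gives the required net, after rescaling $\eta$.

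For the chirp, the cosine has a zero on the segment $z_1=0$, $1\le z_0\le\sqrt{1+\pi}$. There $|\partial_0t|\ge2\kappa e^{-1-\pi}$. By (3), $as_\theta\in G_s$ forces $|a|\le C/\kappa$. Consequently $|as_\theta|\le\eta$ on $W$ unless $\kappa,|\mu|\le C/\eta$. On the remaining parameter range, with $\vartheta\in[0,2\pi]$, the values are $C/\eta$-Lipschitz in $(a,\mu,\kappa,\vartheta)$. Divide this range into cells of side $c\eta^2$ and choose one member of $G_s$ from each cell that contains one. Together with zero, these form a net of polynomial size. ■

### A.2. Proof of Lemma 7

**The case $\beta=0$.** There are $O(h^{-2})$ blocks, and $|[g]_Q|\le C$.

**The case $\beta=1$.** Let $f$ be the restriction of $g\circ T^{-1}$ to a horizontal segment across $R$. It is $C$-Lipschitz. Take the boundedly many exceptional points from (O1), add the endpoints of the segment, and let $d(z)$ be the distance to these points. We claim that

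$$|f^{(j)}(z)|\le C_j\,d(z)^{1-j},\qquad1\le j\le m.$$

This is clear for $j=1$. Suppose it holds for some $j<m$. Since $f^{(j+1)}$ is monotone, it has constant sign and modulus at least $|f^{(j+1)}(z)|$ on one of the two intervals of length $d(z)/2$ adjacent to $z$. Integrating over that interval gives

$$|f^{(j+1)}(z)|\,\frac{d(z)}2\le2C_j\left(\frac{d(z)}2\right)^{1-j},$$

which proves the claim.

Consider an $m$-th difference of $f$ with step $h$, and let $k$ be the distance of its interval from the exceptional points, divided by $h$ and rounded down. The difference is at most $Ch(1+k)^{1-m}$. This follows from the claim if $k\ge1$ and from the Lipschitz bound if $k=0$.

Along one lattice row, each $k$ occurs for boundedly many blocks. Since $(m-1)\delta>1$, the $\delta$-th powers of these differences, each divided by $h$, sum to at most $C$. Each $[g]_Q$ is a combination, with bounded coefficients, of the $m+1$ such quotients in its rows. Summing over the $O(1/h)$ rows proves the bound.

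**The case $\beta=2$.** Write $g\circ T^{-1}=at$ and $z=y-\mu$. We claim that, for $1\le i\le m$ and $0\le j\le m$,

$$|z_0|^{i-1}|z_1|^j\,|\partial_0^i\partial_1^j(at)|\le C\tag{14}$$

whenever $z_0\neq0$ and, if $j>0$, also $z_1\ne0$.

For the exponential profile, (3) gives $|a|\sigma_0\le C$. Then (14) follows because $t$ is a product of two rescaled copies of the Schwartz function $e^{-v^2}$.

For the rational profile, (3) gives $|a|\alpha\sigma_0\le\sqrt2$. Put $v=\sigma_0|z_0|+\sigma_1|z_1|$ and $n=i+j-1$. The left side of (14) is at most

$$|a|\alpha\sigma_0\,\frac{(\alpha+1)\cdots(\alpha+n)\,v^n}{(1+v)^{\alpha+n+1}}\le\sqrt2\,n!,$$

because $(1+v)^{\alpha+n}\ge\binom{\alpha+n}nv^n$ by Taylor's formula.

Let $k_0,k_1$ be the distances of the convex hull of $Q$ from the lines $z_0=0$ and $z_1=0$, divided by $h$ and rounded down. Take $i=m$ if $k_0\ge1$ and $i=1$ otherwise. Take $j=m$ if $k_1\ge1$ and $j=0$ otherwise. Write $i$ of the horizontal and $j$ of the vertical differences as integrals of derivatives, and bound the remaining differences by the triangle inequality. Then (14) gives

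$$|[g]_Q|\le C(1+k_0)^{1-m}(1+k_1)^{-m}.$$

Each pair $(k_0,k_1)$ occurs boundedly often, so the $\delta$-th powers have bounded sum. ■

### A.3. Proof of Lemma 9

**Exponential and rational elements.** Here $\psi_{h,r}(y)=h\,t(y/h)$ for a fixed profile $t$, and $|\nabla\psi_{h,r}|\le C\langle y/h\rangle^{-9}$. This gives (A1) and (A2).

We have $\widehat\psi_{h,r}(\xi)=h^3\widehat t(h\xi)$, and $\widehat t$ is $C^5$ because $\langle y\rangle^5t$ is integrable. For (A3) it remains to see that $\widehat t>0$. This is clear for the Gaussian. For the rational profile it follows from

$$(1+|y|_1)^{-8}=\frac1{7!}\int_0^\infty v^7e^{-v}e^{-v|y|_1}\,dv,$$

since $e^{-v|y|_1}$ has the positive Fourier transform $\prod_{i=0}^1 2v/(v^2+\xi_i^2)$.

**Chirps.** The bound $|\nabla\psi_{h,r}|\le C\langle y\rangle e^{-|y|^2}$ gives (A1) and (A2). With $a=1-i/h$,

$$\widehat\psi_{h,r}(\xi)=\operatorname{Re}\left(e^{2\pi ir}\,\frac{\pi h}a\,e^{-|\xi|^2/(4a)}\right).$$

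We have $|1/a|\asymp h$ and $0\le\operatorname{Re}(1/a)\le h^2$. On $A_h$, the expression in parentheses thus has modulus $\asymp h^2$, and all derivatives of positive order of $|\xi|^2/(4a)$ are bounded. This gives the derivative bounds. Finally, $M_h$ is half the squared modulus.

**Rational hats.** For radii in $[1/2,5/2]$, the gradient of a centred hat is bounded. At distance $\rho>r$ its modulus is $(1+\rho-r)^{-2}-(1+\rho)^{-2}=O(\rho^{-3})$. This gives (A1).

The annulus $\big||y|-r\big|\le h$ has area $O(h)$. Outside it, $|\nabla\psi_{h,r}|$ is the modulus of a second difference of $q'$ on an interval where $q$ is smooth, so it is at most $Ch^2\langle y\rangle^{-4}$. This gives (A2).

For (A3), note that the distribution $q''$ is the function $2(1+|v|)^{-3}$ minus twice the Dirac mass at zero. Hence

$$\psi_{h,r}(y)=-2\big(h-\big||y|-r\big|\big)_++\int(h-|v|)_+\,k_{r+v}(y)\,dv,\qquad k_\rho(y)=2\big(1+\big||y|-\rho\big|\big)^{-3}.\tag{15}$$

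We first show that the second term is negligible. Split $k_\rho$ with a smooth compactly supported cutoff equal to one on $|y|\le3$, and let $|\gamma|\le5$. The inner part times $y^\gamma$ is Lipschitz with bounded support, so its Fourier transform is $O(1/|\xi|)$. The outer part is smooth, with derivatives of order $j$ bounded by $C_j\langle y\rangle^{-3-j}$. After multiplication by $y^\gamma$, its derivatives of order six are integrable. So the Fourier transform of this product is continuous away from zero and is $O(|\xi|^{-6})$. These bounds are uniform for $\rho\in[1/2,5/2]$. On $A_h$, the second term of (15) therefore contributes $O(h^3)$ to $\widehat\psi_{h,r}$ and to its derivatives up to order five.

The first term of (15) has Fourier transform

$$-4\pi\int(h-|v|)_+\,(r+v)\,J_0\big((r+v)|\xi|\big)\,dv.$$

The Bessel function $J_0(x)$ and each of its derivatives are $O(x^{-1/2})$. This gives the derivative bounds $Ch^{5/2}$. Moreover, $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$, so on $A_h$

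$$\widehat\psi_{h,r}(\xi)=-8\sqrt{2\pi r}\ \frac{1-\cos(h|\xi|)}{|\xi|^{5/2}}\,\cos\big(r|\xi|-\pi/4\big)+O(h^3).$$

The factor in front of the last cosine has modulus $\asymp h^{5/2}$, and $\int_1^2\cos^2(r|\xi|-\pi/4)\,dr=1/2+O(h)$. Hence $M_h\ge ch^5$ once $h_0$ is small enough. ■

### A.4. Proof of Lemma 10

Fix a smooth radial function $0\le\varphi\le1$ that equals one on $|\xi|\le1/2$ and zero on $|\xi|\ge1$. Let $P_h$ be the Fourier multiplier with symbol $\varphi(h\xi)$. Fix also a smooth compactly supported function $0\le\chi\le1$ that equals one on $T(W)$.

**Removing low frequencies.** Lemma 9 says nothing about low frequencies. We remove them by changing $u\circ T^{-1}$ outside $T(W)$, using a standard uncertainty principle argument (compare Amrein and Berthier, 1977).

The operator $K=\chi P_{h_0}\chi$ on real $L^2(\mathbb R^2)$ is compact, positive and of norm at most one. If $Kf=f$, then

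$$\|f\|_2^2=\int(P_{h_0}\chi f)\,\chi f\le\|\chi f\|_2^2\le\|f\|_2^2.$$

Equality forces the compactly supported function $\chi f$ to have compactly supported Fourier transform. Thus $\chi f=0$, and so $f=0$. By compactness, $\|K\|<1$.

Let $u_0=\chi\cdot(u\circ T^{-1})$, which is $C$-Lipschitz with bounded support. Put

$$f=(I-K)^{-1}u_0,\qquad v=\chi f.$$

Then $f=u_0+Kf$, and $Kf$ has $C^1$ norm at most $C\|f\|_2\le C$. Hence $v$ is $C$-Lipschitz and supported in the support of $\chi$. On $T(W)$,

$$v-P_{h_0}v=f-Kf=u\circ T^{-1}.$$

**Removing high frequencies.** Since $\|P_hv-v\|_\infty\le Ch$, there is a power of two $h_1\asymp\varepsilon$, smaller than $h_0$, with $\|P_{h_1}v-v\|_\infty\le\varepsilon/2$. Set

$$U=P_{h_1}v-P_{h_0}v.$$

Then $U$ is smooth and $|U\circ T-u|\le\varepsilon/2$ on $W$. For $h\le1$, the convolution kernels of $P_h$ are bounded in $L^1(\langle y\rangle^2dy)$. Therefore $\|U\|_*\le C\|v\|_*\le C$.

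**The coefficients.** Let $\mathcal H$ consist of the powers of two in $[h_1,h_0)$. Then $U=\sum_{h\in\mathcal H}(P_h-P_{2h})v$, and the symbol $\varphi_h$ of $P_h-P_{2h}$ is supported in $A_h$. Define

$$\widehat a_{h,r}=\widehat v\cdot\frac{\varphi_h\,\widehat\psi_{h,r}}{M_h}.$$

The fraction is real and even, so $a_{h,r}$ is real. By the definition of $M_h$,

$$\int_1^2a_{h,r}*\psi_{h,r}\,dr=(P_h-P_{2h})v,$$

which gives the stated representation of $U$.

By (A3), the fraction and its derivatives up to order five are bounded by $Ch^{-2-\beta/2}$. For $|\gamma|\le5$, the function $y^\gamma v$ is bounded in the Sobolev space $H^1$, so $\|\partial^\gamma\widehat v\|_{L^2(A_h)}\le Ch$. Leibniz's rule and Plancherel's theorem now give $\|\langle\cdot\rangle^5a_{h,r}\|_{L^2}\le Ch^{-1-\beta/2}$. ■
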